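\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\allowdisplaybreaks

\begin{document}

\title{Finite-time cluster synchronization for undirected networks: attainable patterns and weak intermittent coupling of chaotic nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine which clusters a fixed-time protocol can synchronize exactly, and how many activations it needs when the coupling is weak. The network is undirected, has nonnegative weights, may be pinned to one target, and uses the Euclidean form of the signed-power protocol. The nodes are $C^1$ systems of dimension at least two, and different node vector fields agree only on a set of codimension greater than one. First, for every gain and almost every initial value, nodes merge only along equitable partitions whose clusters are connected and consist of identical nodes. For QUAD nodes this gives a necessary and sufficient condition for fixed-time cluster synchronization at large gain. Second, for nodes with mixing attractors, arbitrarily weak coupling almost surely produces the same final pattern in finite time, provided it acts in windows separated by pauses that grow fast enough. If the nodes receive arbitrarily small common random kicks, periodic windows with a long period suffice with probability close to one. In both cases the pauses depend on the gain. The number of windows needed is found up to constant factors. It is a minimax over chains of partitions, with costs given by the R\'enyi sums of the attractors.
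\end{abstract}

\section{Introduction}
A network of diffusively coupled systems is commonly modelled by
\begin{align*}
\dot x_i=f_i(x_i)+\epsilon\sum_j a_{ij}\phi(x_j-x_i),\quad i=1,\cdots,N,
\end{align*}
where $x_i\in\R^n$, $f_i$ is the intrinsic dynamics and $\epsilon>0$ is the gain. In cluster synchronization the nodes split into groups, and each group follows one trajectory. With the linear protocol $\phi(z)=z$, an invariant cluster state can only be approached asymptotically. If $\phi$ contains a power $p<1$, it can be reached at a finite time \cite{BB00,WX10}. A further power $q>1$ can bound this time for all initial values \cite{P12}.

\emph{(Sufficient vs Necessary)} Liu and Chen \cite{LC15} coupled the nodes of each cluster $\cC_k$ by
\begin{align*}
\alpha\sum_{j\in\cC_k}a_{ij}\mathrm{sig}^p(x_j-x_i)+\beta\sum_{j\in\cC_k}b_{ij}\mathrm{sig}^q(x_j-x_i)
\end{align*}
and pinned one node per cluster. They gave a criterion for fixed-time cluster synchronization at large gains, and asked for the key property behind this phenomenon in general. Further sufficient criteria were obtained for clusters without pinning \cite{LC18} and for consensus with noise \cite{S19}. Necessary and sufficient conditions for the scalar comparison equation are in \cite{LLC16}. Conditions for finite-time sticking of singularly coupled Kuramoto oscillators are in \cite{PPS21}.

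For smooth couplings, robustly invariant cluster states correspond to balanced or equitable partitions \cite{GST05,Sch16}. For generic vector fields, lasting synchrony has this form \cite{J12}. A cluster need not be connected: its nodes may synchronize asymptotically because they receive the same drive \cite{LLC10}. These results do not say which patterns a given finite-time protocol produces. Its flow collapses open sets onto sets of measure zero, so a pattern cannot be excluded just because it has high codimension.

\emph{(Strong coupling vs Weak coupling)} The criterion of \cite{LC15} requires the coupling to dominate the intrinsic dynamics, although the simulations there synchronize at much smaller gains. For linearly coupled chaotic nodes a positive threshold is unavoidable, and it is set by the Lyapunov exponent \cite{FY83,PC98}. Switching can change the stable range; see \cite{JBPB26} for a recent analysis. A different idea, from the control of chaos \cite{OGY90,LG93}, is to wait until a trajectory comes close to its goal and then apply a small control. Close approaches of several uncoupled trajectories are governed by the generalized dimensions of the attractor \cite{HP83,BR21}. In a network, however, two nodes that meet may be pulled apart by their other neighbours.

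{\bf The subject of this paper is to find which encounters lead to exact synchronization, and how long a weakly coupled network must wait for them.}

Call a partition admissible if it is equitable and each cluster is connected and consists of identical nodes. There is a coarsest admissible partition $\pi^*$. We prove the following.
\begin{enumerate}
\item For every gain, almost every solution passes only through admissible patterns, and every admissible pattern occurs (Theorem \ref{pattern}).
\item For QUAD nodes, a partition can be synchronized in fixed time at large gain if and only if it refines $\pi^*$. Any other partition is reached only from a null set, whatever the gain (Theorem \ref{iff}).
\item For nodes with mixing attractors, arbitrarily weak coupling reaches $\pi^*$ if it acts in sufficiently separated windows. The windows are scheduled in advance and do not depend on the state. We find the number of windows needed for every pattern, up to constant factors (Theorem \ref{weak}).
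\end{enumerate}

These results concern undirected networks with nonnegative weights and at most one target, and nodes that satisfy Assumption \ref{A1}; in particular $n\ge2$. The signed power is taken in the Euclidean norm. The componentwise power and the signed inter-cluster weights of \cite{LC15} are not covered. In Theorem \ref{weak} the pauses depend on the gain and are not estimated. Its conclusion is almost sure for fast-growing pauses. For periodic windows it holds with probability close to one and requires small common kicks.

Section \ref{pre} gives the protocol, definitions and lemmas. Section \ref{main} proves the theorems and then specializes to complete synchronization. Section \ref{ex} works out two examples, and Section \ref{con} concludes.

\section{Preliminaries}\label{pre}
The node set is $\cV=\{1,\cdots,N\}$, or $\cV=\{0,1,\cdots,N\}$ if there is a target, which is node $0$. Put $M=|\cV|\ge2$. Nodes $i\ge1$ are called followers. The weights satisfy $a_{ii}=0$ and $a_{ij}=a_{ji}\ge0$ for $i,j\ge1$. The pinning gains are $a_{i0}\ge0$, and $a_{0j}=0$. We say that $j$ is an input of $i$ if $a_{ij}>0$. Connectedness refers to the undirected graph with edge set $\mathcal E=\{(i,j):i>j,\ a_{ij}>0\}$.

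The network is
\begin{align}
\dot x_i&=F_i(x):=f_i(x_i)+\epsilon g_i(x),\quad i\in\cV,\label{net}\\
g_i(x)&=\sum_{j\in\cV}a_{ij}\phi(x_j-x_i),\nonumber\\
\phi(z)&=(\|z\|^{p-1}+\|z\|^{q-1})z,\quad \phi(0)=0,\nonumber
\end{align}
where $0<p<1<q$ and norms are Euclidean. The map $\phi$ is the gradient of a convex function. It is $p$-H\"older on bounded sets, and $D\phi(z)$ is positive definite for $z\ne0$. Positive constants $c,C$ may change from line to line.

\begin{assumption}\label{A1}
We have $n\ge2$. Each $f_i:\R^n\to\R^n$ is $C^1$ and satisfies $z^Tf_i(z)\le b(1+\|z\|^2)$ for some $b$. For all $i,j$, either $f_i=f_j$, or the set $\{z:f_i(z)=f_j(z)\}$ has Hausdorff dimension less than $n-1$.
\end{assumption}

Assumption \ref{A1} is in force throughout. Its last part is void for identical nodes. Its growth condition follows from the QUAD condition
\begin{align}\label{quad}
(y-z)^T(f_i(y)-f_i(z))\le\delta\|y-z\|^2,\quad\delta>0,
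\end{align}
which we assume only where stated.

For partitions of $\cV$, write $\pi\le\sigma$ if every cluster of $\pi$ lies in a cluster of $\sigma$. Let $\pi\vee\sigma$ be the finest partition above both. Let $\bot$ be the partition into singletons, and $\top=\{\cV\}$. The \emph{pattern} $\Pi(x)$ of a state is the partition defined by the relation $x_i=x_j$. Put
\begin{align*}
\Delta_\pi=\{x:\Pi(x)\ge\pi\},\qquad\Delta_\pi^\circ=\{x:\Pi(x)=\pi\}.
\end{align*}
Thus $\Delta_\pi$ is a linear space with one coordinate $y_\cC\in\R^n$ per cluster. We give it its own Lebesgue measure. The subset $\Delta_\pi^\circ$ is open and has full measure.

Define a linear projection $Y_\pi$ onto $\Delta_\pi$ as follows. In a cluster containing the target, it replaces every state by $x_0$. In any other cluster, it replaces every state by the cluster average.

\begin{definition}
Let $a_i(\cC)=\sum_{j\in\cC}a_{ij}$. A partition is \emph{equitable} if $a_i(\cC')=a_j(\cC')$ whenever $i,j$ lie in one cluster and $\cC'$ is a different cluster. It is \emph{admissible} if, in addition, every cluster induces a connected subgraph and $f_i=f_j$ within every cluster.
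\end{definition}

This form of equitability is called external in \cite{Sch16}. If $\pi$ is admissible, then $F(\Delta_\pi)\subset\Delta_\pi$.

\begin{lemma}\label{join}
If $\pi$ and $\sigma$ are admissible, so is $\pi\vee\sigma$. Hence there is a coarsest admissible partition $\pi^*$.
\end{lemma}
\begin{IEEEproof}
Consider the Laplacian $(\mathcal Lu)_i=\sum_ja_{ij}(u_j-u_i)$. Testing on indicators of clusters shows that $\pi$ is equitable exactly when $\Delta_\pi$ is $\mathcal L$-invariant. Invariance passes to $\Delta_\pi\cap\Delta_\sigma=\Delta_{\pi\vee\sigma}$. The other two properties pass to unions of overlapping clusters. Finally, $\bot$ is admissible.
\end{IEEEproof}

\begin{remark}
To compute $\pi^*$, start with the classes of identical nodes. Split each cluster according to the weights its nodes receive from the other clusters, then into connected components, and repeat. Every admissible partition refines every iterate. Thus the process stops at $\pi^*$ after at most $M$ rounds.
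\end{remark}

We shall use the following identity. For any states $x,x'$ and any $u$, with $u_0=0$ if there is a target,
\begin{align}\label{mono}
u^T(g(x)-g(x'))=-\sum_{(i,j)\in\mathcal E}a_{ij}(u_i-u_j)^T\qquad\nonumber\\
\times\big(\phi(x_i-x_j)-\phi(x_i'-x_j')\big).
\end{align}
If $u_i-(x_i-x_i')$ is independent of $i$, every term of the sum is nonnegative, because $\phi$ is monotone.

\begin{lemma}\label{flow}
System (\ref{net}) has a unique solution $G_tx$, $t\ge0$, for every initial value $x$. For bounded $x$ and $t$, the solution is bounded and is Lipschitz in $x$, uniformly in $\epsilon\ge0$.
\end{lemma}
\begin{IEEEproof}
Local solutions exist by Peano's theorem. At a node of largest norm, $x_i^Tg_i(x)\le0$. Hence $1+\max_i\|x_i\|^2$ grows at most like $e^{2bt}$.

For two solutions, put $v=x_0-x_0'$, or $v=0$ if there is no target, and put $u_i=x_i-x_i'-v$. By (\ref{mono}), the coupling contributes a nonpositive term to the derivative of $\|u\|^2+\|v\|^2$. The remaining terms are at most $C(\|u\|^2+\|v\|^2)$. Gronwall's inequality finishes the proof.
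\end{IEEEproof}

The upper estimate in the next lemma is the Lyapunov argument of \cite{LC15}, with the inter-cluster terms removed by monotonicity.

\begin{lemma}\label{capture}
Let $\pi$ be admissible and $W_\pi(x)=\|x-Y_\pi x\|$. While a solution stays in a given bounded set and $W=W_\pi>0$,
\begin{align}\label{W}
-LW-C\epsilon W^p\le\dot W\le LW-\rho\epsilon(W^p+W^q).
\end{align}
The constants are independent of $\epsilon$, and $\rho>0$ depends only on the weights, $n$, $p$ and $q$. Under (\ref{quad}), the upper estimate holds globally with $L=\delta$. In particular, $\Delta_\pi$ is invariant.

Moreover, put $r=\epsilon^{1/(1-p)}$. For $x$ in a given bounded set, there are $c_1,C_1>0$, independent of $\epsilon$, such that
\begin{align}\label{zone}
W_\pi(x)<c_1r\ \Rightarrow\ G_1x\in\Delta_\pi\ \Rightarrow\ W_\pi(x)\le C_1r.
\end{align}
\end{lemma}
\begin{IEEEproof}
Put $\bar x=Y_\pi x$, $u=x-\bar x$ and $d=F(x)-F(\bar x)$. Since $F(\bar x)\in\Delta_\pi$, we have $\dot u=d-Y_\pi d$. Also $u^TY_\pi d=0$, because $u$ has sum zero on clusters without the target, while $d_0=0$. Thus $W\dot W=u^Td$.

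The lower estimate follows from $\|d\|\le LW+C\epsilon W^p$. For the upper estimate, apply (\ref{mono}) with $x'=\bar x$ and discard the edges between clusters. This gives
\begin{align*}
W\dot W\le LW^2-\epsilon{\sum}'a_{ij}\big(\|u_i-u_j\|^{1+p}+\|u_i-u_j\|^{1+q}\big),
\end{align*}
where the sum is over edges inside clusters. The clusters are connected, so each of the two homogeneous parts of this sum is positive on the unit sphere of $\ker Y_\pi$. Compactness gives $\rho$.

With $V=W^{1-p}$, (\ref{W}) implies
\begin{align*}
-LV-C\epsilon\le\dot V/(1-p)\le LV-\rho\epsilon
\end{align*}
while $V>0$. Therefore $V(t)=0$ if $V(0)\le(1-p)\rho\epsilon te^{-Lt}$. In the other direction, $V(1)=0$ forces $V(0)\le Ce^L\epsilon$. This proves (\ref{zone}).
\end{IEEEproof}

Finally, the \emph{R\'enyi sums} of a probability measure $\mu$ on $\R^n$ are
\begin{align*}
R_m(r)=\sum_Q\mu(Q)^m,\quad m=1,2,\cdots,
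\end{align*}
where $Q$ runs over the half-open grid cubes of side $r$. The following facts are standard.

\begin{lemma}\label{renyi}
We have $R_1=1$, $R_{m+1}\le R_m$ and $R_{m+m'-1}\ge R_mR_{m'}$. Fix $\lambda>0$. The probability that $m$ independent samples of $\mu$ have diameter less than $\lambda r$, or at most $\lambda r$, lies between $cR_m(r)$ and $CR_m(r)$. Here $c,C$ depend only on $\lambda,m,n$.
\end{lemma}
\begin{IEEEproof}
Let $X\le1$ be the mass of the cube containing a sample. Then $R_m=\mathbb EX^{m-1}$, and increasing functions of $X$ are positively correlated. This proves the first sentence.

Samples of diameter at most $\lambda r$ lie in cubes $Q_1,\cdots,Q_m$ with boundedly many possible relative positions. Summing $\prod_l\mu(Q_l)\le m^{-1}\sum_l\mu(Q_l)^m$ gives the upper bound. For the lower bound, divide each cube into a fixed number $J$ of subcubes $Q'$ of diameter less than $\lambda r$. Convexity gives $\sum_{Q'\subset Q}\mu(Q')^m\ge J^{1-m}\mu(Q)^m$.
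\end{IEEEproof}

\section{Main results}\label{main}
\subsection{Attainable patterns for an arbitrary gain}
In this subsection, $\epsilon>0$ is fixed and the coupling acts at all times. Call a Borel set $E$ \emph{negligible} if $E\cap\Delta_\pi$ is null in $\Delta_\pi$ for every admissible $\pi$.

\begin{theorem}\label{pattern}
Suppose Assumption \ref{A1} holds. Let $\epsilon>0$ and let $\pi$ be admissible.
\begin{enumerate}
\item[(i)] For almost every $x\in\Delta_\pi$, the pattern $\Pi(G_tx)$ is admissible for all $t\ge0$ and is nondecreasing in $t$.
\item[(ii)] If $t\ge0$ and $E$ is negligible, then $G_tx\notin E$ for almost every $x\in\Delta_\pi$.
\item[(iii)] There are $t>0$ and a nonempty open subset of $\R^{nM}$ on which $\Pi(G_tx)=\pi$.
\end{enumerate}
\end{theorem}

The case $\pi=\bot$ of (i) concerns almost every initial value. It resembles the improbability of collisions in celestial mechanics \cite{Sa71}, except that here the admissible collisions have positive probability. The idea is to group the colliding nodes by position and velocity. The singular forces inside each group cancel in its center, and the centers move nondegenerately.

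For a state $z$, let $\Sigma(z)$ be the partition into connected components of the graph with edges
\begin{align*}
\{(i,j)\in\mathcal E:\ z_i=z_j,\ F_i(z)=F_j(z)\}.
\end{align*}
Then $\Sigma(z)\le\Pi(z)$. If $\pi$ is admissible and $z\in\Delta_\pi$, then $\Sigma(z)\ge\pi$. In particular, $\Sigma(z)=\Pi(z)$ whenever $\Pi(z)$ is admissible. Let $\mathcal B$ be the set of states whose pattern is not admissible.

\begin{lemma}\label{thin}
For each partition $\sigma$ with connected clusters, there is a countable union $Z_\sigma$ of compact subsets of $\Delta_\sigma$ such that
\begin{align*}
\{z\in\mathcal B:\Sigma(z)=\sigma\}\subset Z_\sigma,\quad\dim_HZ_\sigma<\dim\Delta_\sigma-1.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Put $\Delta_\sigma\setminus\Delta_\sigma^\circ$ into $Z_\sigma$. This is a finite union of subspaces of codimension $n\ge2$. If $\sigma$ is admissible, nothing more is needed.

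Otherwise, some cluster $\cC$ contains nodes $i,j$ that violate equitability or have $f_i\ne f_j$. Add the zero set in $\Delta_\sigma^\circ$ of
\begin{align*}
F_i-F_j={}&f_i(y_\cC)-f_j(y_\cC)\\
&+\epsilon\sum_{\cC'\ne\cC}\big(a_i(\cC')-a_j(\cC')\big)\phi(y_{\cC'}-y_\cC).
\end{align*}
It contains every $z\in\Delta_\sigma^\circ$ with $\Sigma(z)=\sigma$. If some coefficient in the sum is nonzero, the derivative in the corresponding $y_{\cC'}$ is invertible. The zero set is then a $C^1$ submanifold of codimension $n$. If all coefficients vanish, the equation is $f_i(y_\cC)=f_j(y_\cC)$, and Assumption \ref{A1} gives the dimension bound.
\end{IEEEproof}

\begin{lemma}\label{center}
Let $\pi$ be admissible, $z\in\Delta_\pi$ and $\sigma=\Sigma(z)$. There are an open neighbourhood $O$ of $z$ in $\Delta_\pi$ and $h>0$ such that the following sets are null in $\Delta_\pi$:
\begin{enumerate}
\item[(a)] $\{x\in O:Y_\sigma G_tx\in E\}$, for each $t\in[0,h]$ and each Borel null set $E\subset\Delta_\sigma$;
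\item[(b)] $\{x\in O:Y_\sigma G_tx\in Z_\sigma\text{ for some }t\in[0,h]\}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Call an edge crossing if it joins different clusters of $\sigma$. For such an edge, $z_i\ne z_j$ or $F_i(z)\ne F_j(z)$. Hence, on a small neighbourhood of $z$, each crossing edge satisfies either $\|x_i-x_j\|\ge c$, or $e^T(F_i(x)-F_j(x))\ge c$ for a fixed unit vector $e$. Choose $O$ and $h\le1$ so that solutions from $O$ stay in this neighbourhood up to time $h$. In the second case,
$|e^T(x_i(t)-x_j(t))|\ge c|t-t_0|$ for some $t_0\in[0,h]$. In both cases, since $p>0$,
\begin{align}\label{integrable}
\int_0^h\|x_i(t)-x_j(t)\|^{p-1}dt\le Ch^p.
\end{align}
The constant does not increase when $h$ is decreased.

For bounded $v\ne0$ and $v'$ we have
\begin{align}\label{secant}
\|\phi(v)-\phi(v')\|\le C\|v\|^{p-1}\|v-v'\|.
\end{align}
Indeed, use the derivative of $\phi$ if $\|v-v'\|\le\|v\|/2$, and H\"older continuity otherwise.

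Only crossing edges occur in $Y_\sigma F$. In a cluster without the target the internal forces cancel in pairs, and the center of the target's cluster is $x_0$, which feels no force. Now take $x,x'\in O$ with $x-x'\in\Delta_\sigma$, so that $Y_\sigma(x-x')=x-x'$. By (\ref{integrable}), (\ref{secant}) and Lemma \ref{flow}, for $t\le h$,
\begin{align*}
\|Y_\sigma(G_tx-G_tx')-(x-x')\|\le Ch^p\|x-x'\|.
\end{align*}
Decrease $h$ until $Ch^p\le1/2$. Velocities are bounded, so for $t,t'\in[0,h]$,
\begin{align}\label{inverse}
\|x-x'\|\le2\|Y_\sigma G_tx-Y_\sigma G_{t'}x'\|+C|t-t'|.
\end{align}

Slice $O$ by the translates of $\Delta_\sigma$ in $\Delta_\pi$. By (\ref{inverse}), on each slice $x$ is a Lipschitz function of the pair $(t,Y_\sigma G_tx)$. The set (a) therefore meets a slice in a Lipschitz image of a subset of $E$, which is null in the slice. The set (b) meets it in a Lipschitz image of a subset of $[0,h]\times Z_\sigma$. By Lemma \ref{thin}, this image has dimension less than $\dim\Delta_\sigma$, so it is also null. Both sets are Borel, and Fubini's theorem completes the proof.
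\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{pattern}]
We prove (i) and (ii) together, assuming that they hold for all admissible partitions strictly coarser than $\pi$. This hypothesis is empty for $\pi^*$. Monotonicity in (i) follows from invariance, so for (i) we only have to avoid $\mathcal B$.

Fix $t$ and $E$. For $x\in\Delta_\pi^\circ$, let $\theta(x)\in(0,\infty]$ be the exit time from $\Delta_\pi^\circ$. On this set $F$ restricts to a $C^1$ vector field. Thus $G_s$ is a diffeomorphism from $\{\theta>s\}$ onto its image, and
\begin{align}\label{pull}
\{x:\theta(x)>s,\ G_sx\in E'\}\ \text{is null}
\end{align}
for every $s\ge0$ and every null set $E'\subset\Delta_\pi$. This proves (ii) on $\{\theta>t\}$. Statement (i) is immediate on $\{\theta=\infty\}$.

For each $\sigma$, cover $\{z\in\Delta_\pi:\Sigma(z)=\sigma\}$ by countably many of the neighbourhoods that Lemma \ref{center} gives at its points. Let $\mathcal D\subset[0,\infty)$ be countable and dense, with $t\in\mathcal D$.

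Suppose $\theta=\theta(x)<\infty$, and put $z=G_\theta x$ and $\sigma=\Sigma(z)$. Choose $O\ni z$ from the cover for $\sigma$, with its number $h$. Choose $s,s'\in\mathcal D$ such that
\begin{align*}
s<\theta\le s'\le s+h,\qquad G_sx\in O,
\end{align*}
and such that $s'\le t$ if $\theta\le t$. If $z\notin\mathcal B$, then $\sigma=\Pi(z)$ is admissible. In that case we also take $s'$ so close to $\theta$ that the solution stays in $\Delta_\sigma^\circ$ on $[\theta,s']$. There are countably many choices of $(\sigma,O,s,s')$, so it is enough to treat the initial values belonging to one choice.

If $z\in\mathcal B$, then $Y_\sigma z=z\in Z_\sigma$. So $G_sx$ lies in the set (b) of Lemma \ref{center}. By (\ref{pull}), these $x$ form a null set.

If $z\notin\mathcal B$, then $\sigma$ is admissible and $\sigma>\pi$. By induction there is a Borel null set $E'\subset\Delta_\sigma$ such that the solution from any $y\in\Delta_\sigma\setminus E'$ avoids $\mathcal B$ forever and, if $s'\le t$, satisfies $G_{t-s'}y\notin E$. Since $G_{s'}x\in\Delta_\sigma$,
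\begin{align*}
G_{s'}x=Y_\sigma G_{s'-s}(G_sx).
\end{align*}
Lemma \ref{center}(a) and (\ref{pull}) show that $G_{s'}x\notin E'$ for almost all of these $x$. This proves (i) and (ii).

For (iii), take $z\in\Delta_\pi^\circ$ and a small $t>0$ with $G_tz\in\Delta_\pi^\circ$. By the proof of Lemma \ref{capture}, $G_tx\in\Delta_\pi$ for all $x$ near $z$. Continuity then gives $G_tx\in\Delta_\pi^\circ$ for $x$ near $z$.
\end{IEEEproof}

\begin{theorem}\label{iff}
Suppose Assumption \ref{A1} and the QUAD condition (\ref{quad}) hold. For a partition $\sigma$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\sigma\le\pi^*$.
\item[(b)] For all sufficiently large $\epsilon$, there is $T$ such that $G_tx\in\Delta_\sigma$ for all $x$ and all $t\ge T$.
\item[(c)] For some $\epsilon>0$, the initial values whose solutions ever meet $\Delta_\sigma$ have positive Lebesgue measure.
\end{enumerate}
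If $\rho\epsilon>\delta$, almost every solution has exactly the pattern $\pi^*$ at all times after
\begin{align*}
T_{\max}=\frac1{\rho\epsilon-\delta}\Big(\frac1{1-p}+\frac1{q-1}\Big).
\end{align*}
\end{theorem}
\begin{IEEEproof}
Apply (\ref{W}) to $\pi^*$. Since $W\le W^p+W^q$, we get $\dot W\le-(\rho\epsilon-\delta)(W^p+W^q)$. Integrating separately above and below $W=1$ shows that every solution is in $\Delta_{\pi^*}$ from time $T_{\max}$ on. Thus (a) implies (b), and clearly (b) implies (c).

By Theorem \ref{pattern}(i), almost every solution satisfies $\Pi(G_tx)\le\pi^*$ for all $t$. So (c) implies (a), and the last assertion follows.
\end{IEEEproof}

\begin{remark}
The Euclidean form of $\phi$ and the condition $n\ge2$ make the singular sets of the coupling have codimension at least two. For the componentwise power they are hyperplanes, and the dimension count in Lemma \ref{center}(b) fails.
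\end{remark}

\subsection{Chaotic nodes with weak intermittent coupling}
Let $\Phi_t^i$ be the flow of $f_i$. The only property of chaos that we need is the following.

\begin{assumption}\label{A2}
For each $i$ there are a nonempty bounded open set $U_i$ and a probability measure $\mu_i$ without atoms, the same for identical nodes, such that:
\begin{enumerate}
\item $\Phi^i_t(\overline{U_i})\subset U_i$ for all $t>0$;
\item the image under $\Phi^i_t$ of every absolutely continuous probability measure on $U_i$ converges weakly to $\mu_i$ as $t\to\infty$.
\end{enumerate}
\end{assumption}

For example, this holds for a nontrivial topologically mixing hyperbolic attractor of a $C^2$ flow, with $\mu_i$ its Sinai--Ruelle--Bowen measure \cite{BR75}.

The initial value is now drawn from an absolutely continuous probability measure $\nu$ on $\mathbf U=\prod_iU_i$. For $k=1,2,\cdots$, the nodes first run uncoupled for a \emph{pause} of length $\tau_k\ge1$. They then obey (\ref{net}) for a \emph{window} of length $1$. Let $\Pi_k$ be the pattern at the end of window $k$, with $\Pi_0=\bot$, and put
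\begin{align*}
K(\sigma)=\inf\{k:\Pi_k\ge\sigma\}.
\end{align*}

We also consider a version with \emph{common kicks} of size $\eta$. Just before window $k$, the same map $z\mapsto z+\xi_k(z)$ is applied to every node, including the target. The $\xi_k$ are independent of each other and of the initial value. Each is uniform on the ball of radius $\eta$ in the space of polynomial vector fields of degree less than $M$. The norm on this space is the $C^1$ norm on a fixed ball containing all $\overline{U_i}$. Small kicks are injective there, so they do not merge nodes themselves.

Recall that $r=\epsilon^{1/(1-p)}$. For admissible $\pi\le\pi'$, define
\begin{align}\label{weight}
w(\pi,\pi')=\prod_{\cC\in\pi'}R^{\cC}_{m(\cC)}(r).
\end{align}
Here $m(\cC)$ is the number of clusters of $\pi$ inside $\cC$, and $R^\cC$ refers to the common measure of the nodes in $\cC$. For any partition $\sigma$ with $\bot<\sigma\le\pi^*$, define
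\begin{align}\label{H}
H_\epsilon(\sigma)=\min\ \max_{1\le a\le l}\frac1{w(\pi_{a-1},\pi_a)}.
\end{align}
The minimum is over all chains $\bot=\pi_0<\cdots<\pi_l$ of admissible partitions with $\pi_l\ge\sigma$.

\begin{theorem}\label{weak}
Suppose Assumptions \ref{A1} and \ref{A2} hold. There are $\epsilon_0,\eta_0,c,C>0$, depending only on the weights, $p$, $q$, the $f_i$ and the $U_i$, with the following property. Fix $0<\epsilon\le\epsilon_0$ and $\nu$. The estimates
\begin{align}
\mathbb P\{K(\sigma)\le k\}&\le Ck/H_\epsilon(\sigma)+\gamma,\label{early}\\
\mathbb P\{K(\sigma)>k\}&\le Ce^{-ck/H_\epsilon(\sigma)}+\gamma\label{late}
\end{align}
hold for all integers $k\ge0$ and all $\bot<\sigma\le\pi^*$ in each of the following cases.
\begin{enumerate}
\item[(a)] There are no kicks, $\gamma=0$, and $\tau_k\ge\bar\tau_k$ for all $k$. Here $\bar\tau_k<\infty$ depends on $\epsilon$, $\nu$ and $\tau_1,\cdots,\tau_{k-1}$.
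\item[(b)] There are kicks of any size $0<\eta\le\eta_0$, $\gamma>0$ is arbitrary, and $\tau_k\ge\bar\tau$ for all $k$. Here $\bar\tau<\infty$ depends on $\epsilon$, $\nu$, $\eta$ and $\gamma$.
\end{enumerate}
In both cases the $\Pi_k$ are almost surely admissible and nondecreasing. In case (a), the network almost surely reaches $\Delta_{\pi^*}$ in finite time and stays there, and $\mathbb EK(\sigma)/H_\epsilon(\sigma)$ lies between two positive constants independent of $\epsilon$.
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: Absolute continuity is preserved.} For $t\ge1$, the set $\Phi_t^i(\overline{U_i})$ lies in the compact subset $\Phi^i_1(\overline{U_i})$ of $U_i$. So does the support of $\mu_i$. During a window, each node deviates from its free trajectory by at most $C\epsilon$, by Lemma \ref{flow} and Gronwall's inequality. We can therefore choose $\epsilon_0$ and $\eta_0\le1/2$ so that the state is in $\mathbf U$ at the start and end of every window.

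For admissible $\pi$, pauses and kicks map absolutely continuous laws on $\Delta_\pi$ to laws of the same kind. Suppose a window starts with such a law. By Theorem \ref{pattern}(i), its final pattern $\pi'$ is almost surely admissible, with $\pi'\ge\pi$. A Borel subset of $\Delta^\circ_{\pi'}$ that is null in $\Delta_{\pi'}$ is negligible. By Theorem \ref{pattern}(ii), the final law conditioned on the pattern $\pi'$ is therefore absolutely continuous on $\Delta_{\pi'}$. By induction, the same holds after conditioning on any history $(\Pi_1,\cdots,\Pi_k)$ of positive probability.

\emph{Step 2: Transition probabilities in case (a).} Let $\mu_\pi$ be the law on $\Delta_\pi$ under which the cluster positions are independent, with their respective laws $\mu_i$. As the pause tends to infinity, it carries any absolutely continuous law on $\Delta_\pi\cap\mathbf U$ weakly to $\mu_\pi$. This follows from Assumption \ref{A2} for product densities, whose linear span is dense in $L^1$.

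Let $\pi'\ge\pi$ be admissible. The function $W_{\pi'}$ is comparable to the largest diameter of a cluster of $\pi'$. Under $\mu_\pi$ these diameters are independent. By Lemma \ref{renyi}, both the open set $\{W_{\pi'}<c_1r\}$ and the closed set $\{W_{\pi'}\le C_1r\}$ have $\mu_\pi$-measure comparable to $w(\pi,\pi')>0$.

Fix $\tau_1,\cdots,\tau_{k-1}$. There are finitely many histories $\mathcal H=(\Pi_0,\cdots,\Pi_{k-1})$. By (\ref{zone}) and the portmanteau theorem, there is $\bar\tau_k$ such that, for $\tau_k\ge\bar\tau_k$,
\begin{align}\label{transition}
c\,w(\pi,\pi')\le\mathbb P\{\Pi_k\ge\pi'\mid\mathcal H\}\le C\,w(\pi,\pi').
\end{align}
This holds for every history of positive probability with $\Pi_{k-1}=\pi$, and every admissible $\pi'\ge\pi$. The constants are independent of $\epsilon$, $\nu$ and $k$.

\emph{Step 3: Earlier mergers never obstruct later ones.} Let $\pi\le\pi'$ and $\pi\le\chi$, all admissible. We claim that
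\begin{align}\label{help}
w(\chi,\chi\vee\pi')\ge w(\pi,\pi').
\end{align}
Let $\cC$ be a cluster of $\chi\vee\pi'$. Suppose it contains $m$ clusters of $\chi$, and that the clusters of $\pi'$ inside it consist of $m_1,\cdots,m_s$ clusters of $\pi$. The latter clusters of $\pi'$ are built from $\pi$ by $\sum_a(m_a-1)$ identifications of pairs of nodes. Applied to $\chi$, the same identifications unite $\cC$. Hence $m-1\le\sum_a(m_a-1)$. All nodes in $\cC$ have the same measure, so Lemma \ref{renyi} gives $R^\cC_m\ge\prod_aR^\cC_{m_a}$. Multiplying over $\cC$ proves (\ref{help}).

\emph{Step 4: The tail estimates.} Write $H=H_\epsilon(\sigma)\ge1$. If $K(\sigma)\le k$, the distinct patterns visited form one of the chains in (\ref{H}). Thus one of the first $k$ windows makes a transition with $w\le1/H$. There are finitely many partitions, so by (\ref{transition}) each window does this with probability at most $C/H$. This proves (\ref{early}) with $\gamma=0$.

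Next fix an optimal chain $\pi_0<\cdots<\pi_l$ in (\ref{H}); note that $l<M$. Suppose the current pattern is $\chi\ge\pi_{a-1}$. By Lemma \ref{join}, (\ref{transition}) and (\ref{help}), the next pattern is above $\pi_a$ with conditional probability at least $c/H$. Allow $\lfloor k/l\rfloor$ windows for each step of the chain. Then
\begin{align*}
\mathbb P\{K(\sigma)>k\}\le l(1-c/H)^{\lfloor k/l\rfloor},
\end{align*}
which gives (\ref{late}) with $\gamma=0$. The bounds on $\mathbb EK(\sigma)=\sum_{k\ge0}\mathbb P\{K(\sigma)>k\}$ follow from the two estimates. Since $\Delta_{\pi^*}$ is invariant during windows and pauses, case (a) is proved.

\emph{Step 5: Case (b).} For $y\in\Delta_\pi^\circ$, let $\lambda_y$ be the law of the state after one kick. By Lagrange interpolation, evaluation of $\xi$ at the distinct cluster positions is a linear map onto $\Delta_\pi$. Locally in $y$, it can be completed to a linear isomorphism that depends continuously on $y$. It follows that $\lambda_y$ is absolutely continuous on $\Delta_\pi$ and is continuous in $y$ in total variation.

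The $\mu_i$ have no atoms, so $\mu_\pi(\Delta_\pi^\circ)=1$. Put $\Lambda_\pi=\int\lambda_y\,d\mu_\pi(y)$. If laws on $\Delta_\pi$ converge weakly to $\mu_\pi$, their kicked versions converge to $\Lambda_\pi$ in total variation. To see this, realize the weak convergence by random variables $y_j\to y$ almost surely. Dominated convergence then gives $\mathbb E\|\lambda_{y_j}-\lambda_y\|_{TV}\to0$.

Define an ideal process in which, before each window, the state is redrawn from $\Lambda_\pi$, where $\pi$ is the current pattern. A kick changes distances by a factor between $1/2$ and $3/2$. By (\ref{zone}) and Lemma \ref{renyi}, the ideal process satisfies (\ref{transition}) for every $k$. By Step 4, it satisfies (\ref{early}) and (\ref{late}) with $\gamma=0$.

For each fixed $k$, consider the joint law of the history and the state after window $k$. We claim that it converges in total variation to the ideal one as $\inf_j\tau_j\to\infty$. This is true for $k=0$. Assume it for $k-1$. The later evolution does not increase total variation distance, so we may replace the law at stage $k-1$ by the ideal law. Given a history, that law is absolutely continuous by Step 1 and does not depend on the pauses. The next pause carries it weakly to $\mu_\pi$, and the kick turns this into convergence to $\Lambda_\pi$ in total variation. Applying $G_1$ proves the claim for $k$.

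Choose $k_0$ so that $Ck_0/H_\epsilon(\sigma)\ge1$ and $Ce^{-ck_0/H_\epsilon(\sigma)}\le\gamma/2$ for all $\sigma$. Choose $\bar\tau$ so that the true and ideal probabilities of events determined by $\Pi_1,\cdots,\Pi_{k_0}$ differ by at most $\gamma/2$. Both estimates follow for $k\le k_0$. For $k>k_0$, (\ref{early}) is trivial, and (\ref{late}) follows from $\mathbb P\{K(\sigma)>k_0\}\le\gamma$.
\end{IEEEproof}

\begin{remark} (Exponents)
Suppose the nodes are identical and the generalized dimensions \cite{HP83}
\begin{align*}
D_m=\lim_{r\to0}\frac{\log R_m(r)}{(m-1)\log r},\quad 2\le m\le M,
\end{align*}
exist. Then (\ref{H}) gives
\begin{align*}
H_\epsilon(\sigma)&=\epsilon^{-\kappa(\sigma)/(1-p)+o(1)},\\
\kappa(\sigma)&=\min_{\text{chains}}\ \max_{\text{steps}}\sum_{\cC:\,m(\cC)\ge2}(m(\cC)-1)D_{m(\cC)}.
\end{align*}
The graph determines the chains, the attractor determines their costs, and the protocol enters through $1-p$. The minimax has the form familiar from metastability \cite{FW}.
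\end{remark}

\subsection{Complete synchronization}
Suppose now that all nodes are identical, the followers form a connected graph, and at least one follower is pinned if there is a target. Then $\pi^*=\top$.

\begin{corollary}\label{graphs}
In this situation, under Assumptions \ref{A1} and \ref{A2}, $H=H_\epsilon(\top)$ has the following properties.
\begin{enumerate}
\item For the complete graph with equal weights and no target, $H=1/R_2(r)$.
\item For the same graph with $N\ge2$ and exactly one pinned node, $H=1/R_3(r)$.
\item If $\mathcal E$ is a tree, then $H=1/R_M(r)$. The same holds on any given graph for almost every choice of positive edge weights.
\item If every follower has at most $d$ inputs, then $H\ge1/R_m(r)$ with $m=\lceil N^{1/d}\rceil$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
First, the target is a singleton in every admissible $\pi\ne\top$. Indeed, followers in its cluster have no inputs from outside it. By connectedness, the cluster contains either no follower or all of them.

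1) Every partition is admissible, so clusters can be merged one pair at a time. Every nontrivial step has $w\le R_2$.

2) In an admissible $\pi\ne\top$, the pinned node is also a singleton, because it alone has the target as an input. Every partition of the other followers is allowed. So the last step must unite at least three clusters, and a chain of pair mergers followed by one triple merger exists.

3) Suppose an admissible $\pi\ne\top$ has a cluster $\cC$ with at least two nodes. Some $i\in\cC$ has an input in another cluster $\cC'$. For any other $j\in\cC$ we then have $a_j(\cC')=a_i(\cC')>0$. The two connected clusters are thus joined by two edges, which is impossible in a tree. The equality is also a nontrivial linear relation between edge weights, so it fails for almost all weights. In either case only $\bot$ and $\top$ are admissible.

4) Consider a chain from $\bot$ to $\top$. Let $m'$ be the largest number of clusters united into one cluster in a single step. When the cluster $\cC$ of a follower grows, it joins an adjacent cluster $\cC'$. By equitability, this follower has an input in $\cC'$, and that input becomes internal. Hence its cluster grows at most $d$ times. In the tree of mergers, every follower is therefore a leaf of depth at most $d$, and every vertex has at most $m'$ children. Thus $N\le(m')^d$, and some step has $w\le R_{m'}\le R_m$.
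\end{IEEEproof}

\begin{remark}
For $r\le1$, Jensen's inequality gives $R_m(r)\ge cr^{n(m-1)}$, since $\mu$ has bounded support. If the node vector field has no zero on this support, then $R_m(r)\le Cr^{m-1}$. Indeed, $\mu$ is flow-invariant, and a short orbit segment spends time $O(r)$ in a cube, so $\mu(Q)\le Cr$. For such nodes, item 4 shows that on graphs of bounded degree the exponent of $1/\epsilon$ grows without bound with $N$. In items 1 and 2 it is independent of $N$.
\end{remark}

\section{Examples}\label{ex}
The two examples are evaluated from the theorems; no simulation is involved.

\emph{Example 1.} Consider a star with equal weights and at least two leaves. The leaves are identical, and the hub has a different vector field. Assume (\ref{quad}) and Assumption \ref{A1}. The partition into hub and leaves is equitable, and its cluster state is invariant. But the leaves are not adjacent, so $\pi^*=\bot$. By Theorem \ref{pattern}, for any gain and almost every initial value, no two nodes ever coincide. A common drive thus does not produce finite-time synchronization here.

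Now add any connected undirected graph on the leaves, with arbitrary positive weights. Then $\pi^*$ is the partition into hub and leaves. By Theorem \ref{iff}, it is reached in fixed time at large gain.

\emph{Example 2.} Take five followers and a target, all identical and satisfying Assumptions \ref{A1} and \ref{A2}, with $p=1/2$. Suppose $D_m=D>0$ for $2\le m\le6$, and choose the pauses as in Theorem \ref{weak}(a). The expected number of windows before all followers join the target is $\epsilon^{-\vartheta+o(1)}$, with the following values.
\begin{center}
\begin{tabular}{llc}
\hline
Follower graph & Pinned nodes & $\vartheta$\\
\hline
complete, equal weights & all, equal gains & $2D$\\
complete, equal weights & one & $4D$\\
path & one & $10D$\\
\hline
\end{tabular}
\end{center}
In the first row, the followers can merge in pairs and then join the target as one cluster. The other rows follow from Corollary \ref{graphs}.

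In the second row, let node $1$ be pinned. After $\lfloor\epsilon^{-s}\rfloor$ windows with $2D<s<4D$, the pattern is exactly $\{0\},\{1\},\{2,3,4,5\}$ with probability tending to one as $\epsilon\to0$. The unpinned nodes thus synchronize with each other long before the pinned node reaches the target.

\section{Conclusion}\label{con}
For undirected networks with the Euclidean signed-power protocol, under Assumption \ref{A1}, the property that decides finite-time cluster synchronization is admissibility. Almost every solution moves upward through admissible partitions. For QUAD nodes, strong coupling reaches the coarsest one in fixed time. For mixing nodes, arbitrarily weak coupling in sufficiently separated windows reaches the same partition, after a number of windows of order (\ref{H}).

Several questions remain open: 1) whether weak coupling that acts at all times has the same exponents; 2) how long the pauses must be, and whether periodic windows suffice without kicks; 3) what replaces Theorem \ref{pattern} for directed or signed networks and for the componentwise protocol.

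\end{document}
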